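# Information Gain within a Polylogarithmic Factor in Noisy-OR and Other Log-concave Networks with Tractable Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy selection of observations is near-optimal for information gain, provided that the graphical model admits efficient inference. The standard diagnostic networks do not, because each observation has many parents. We give what is, to our knowledge, the first polynomial time algorithm with a polylogarithmic guarantee for selecting $L$ observations in such networks. We assume that the prior on the hidden variables has a junction tree of polynomial size. The observations must be conditionally independent and log-concave, with probabilities that are at worst exponentially small. Their parent sets are unrestricted. The algorithm attains $OPT/\mathcal O(\log^3 N)-\varepsilon$, where $N$ is polynomial in the model size and $1/\varepsilon$. For independent hidden variables the factor is $\mathcal O(\log^2N)$. Both bounds extend to noisy-OR observations with arbitrary parameters. The analysis rests on a dimension-free inequality comparing the vertices of a hypercube with its interior. Without log-concavity, we obtain a factor $\mathcal O(d)$ for independent hidden variables and at most $d$ parents, and we rule out a factor $d^{1-\gamma}$ under the Learning with Errors assumption.

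## 1 Introduction

A physician who can order only a few tests would like to choose those that reveal the most about the patient. The classical model for this task is the QMR-DT network [22], in which several hundred diseases influence several thousand findings through noisy-OR gates. Similar networks describe probes in computer systems [25] and pooled laboratory tests. In all of them, one observation can depend on many hidden causes.

Krause and Guestrin [13] showed that information gain is submodular when the observations are independent given the hidden variables. Hence greedy selection achieves a fraction $1-1/e$ of the optimum [19], and they proved that this constant is best possible unless $\mathbf P=\mathbf{NP}$. Their algorithm computes a posterior distribution for every sample it draws, so it is efficient only when inference is. Exact algorithms are available for chains [14].

Unfortunately, every observed finding couples all of its parents, and inference is hard even for independent diseases. For example, with deterministic gates, sufficiently rare diseases and all findings positive, the posterior concentrates on minimum set covers. For related threshold models, inference is believed to be hard even on data drawn from the model [3]. Estimating information directly from samples does not help, since distribution-free lower bounds need exponentially many samples [18].

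The usual response is to substitute an approximation. Zheng, Rish and Beygelzimer [25] use loopy belief propagation, and Foster *et al.* [7] train variational bounds. For continuous models, recent work uses logarithmic Sobolev inequalities [5, 15] or linear surrogates [17]. To our knowledge, none of these methods has an approximation ratio on general noisy-OR networks that improves on the factor $L$ achieved by the best single observation.

In this paper we obtain a polylogarithmic ratio without computing any posterior of the given model. We require a tractable prior and *log-concave* observations, a class that includes noisy-OR, logistic, probit and softmax models. For $n$ hidden variables, $m$ observations with at most $K$ outcomes, prior tables of size $q$, and outcome probabilities at least $e^{-b}$, let $N=nmqKb/\varepsilon$. In time polynomial in $N$ we find, with high probability, $L$ observations whose information gain is at least
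$$\frac{OPT}{\mathcal O(\log^3N)}-\varepsilon .$$
The treewidth of the full network plays no role. For independent causes the exponent drops to 2. If their probabilities are also bounded away from zero, it drops to 1.

The proof has three steps. We first write the prior as a mixture of uniform distributions on hypercubes, in a way that retains a polylogarithmic share of the information in *every* set of observations. We then replace the vertices of each hypercube by the solid cube, where prediction reduces to log-concave integration. Our main inequality, Theorem 4, shows that this inflates information by only a logarithmic factor. Finally, we show that the relaxed objective can be optimized greedily, although we do not know it to be submodular.

We also examine what happens without log-concavity. For independent causes and arbitrary observations with at most $d$ parents, we attain $(1-1/e)OPT/d-\varepsilon$. Under Learning with Errors, no polynomial time algorithm achieves a factor $d^{1-\gamma}$ for all $d$, even when each observation depends on a single linear score. All results concern nonadaptive selection with unit costs.

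## 2 The selection problem

Let $U=(U_1,\dots,U_n)$ be discrete hidden variables. Let $X_1,\dots,X_m$ be *sensors* with at most $K$ values each, independent given $U$. For $\mathcal A\subseteq\{1,\dots,m\}$ and a budget $L\le m$, define
$$F(\mathcal A)=I(U;X_{\mathcal A}),\qquad OPT=\max_{|\mathcal A|\le L}F(\mathcal A).$$
Logarithms are natural, $\log_+=\max(\log,0)$, and $\varepsilon,\delta\in(0,1)$. Running times count arithmetic operations.

We assume throughout that the prior on $U$ is given by a junction tree with at most $n$ bags, each having at most $q$ joint values. This assumption concerns $U$ alone, and the parents of a sensor need not share a bag. It allows independent causes, chains, trees and models of bounded treewidth, with interactions of any strength.

Encode each value of $U_j$ by a unit vector. The configurations of $U$ are then the vertices of a product of simplices, which we call $\mathcal P$.

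**Definition 1.** *Sensor $i$ is* log-concave *if we can evaluate, in polynomial time, functions $\ell_i(x\mid\cdot):\mathcal P\to[0,1]$ such that*

1. *$\ell_i(x\mid u)=P(X_i=x\mid U=u)$ at the vertices;*
2. *$\log\ell_i(x\mid\cdot)$ is concave for each $x$;*
3. *$\sum_x\ell_i(x\mid u)=1$ for all $u\in\mathcal P$.*

*For $b\ge1$, it is* $b$-bounded *if $\ell_i\ge e^{-b}$ at the vertices, and hence on all of $\mathcal P$.*

We write $\ell_{\mathcal A}(x\mid u)=\prod_{i\in\mathcal A}\ell_i(x_i\mid u)$.

**Example 2.** Every additive score $s(u)=\sum_jw_j(u_j)$ extends to an affine function on $\mathcal P$. A *noisy-OR* sensor has binary causes and
$$P(X=0\mid u)=e^{-s(u)},\qquad s(u)=\theta_0+\sum_j\theta_ju_j,\qquad \theta_j\ge0 .$$
For finite weights it is log-concave, because $e^{-s}$ and $1-e^{-s}$ are. Jaakkola and Jordan [11] used this fact to derive variational bounds. A *logistic* sensor, $P(X=1\mid u)=1/(1+e^{-s(u)})$, is log-concave, as are probit and softmax sensors. The XOR of two bits is not, since both outcomes would need probability one at the center of the square. □

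## 3 A tractable relaxation of information gain

In this section we construct set functions $G$ and $R$. The first is submodular, the second is computable, and both are close to $F$.

### 3.1 Splitting the prior into hypercubes

Assign level 1 to a bag whose removal leaves subtrees of at most half the size. Assign level 2 to such a central bag in each remaining subtree, and so on. There are $h\le1+\log_2n$ levels. Let $Z_l$ be the set of variables in bags of level at most $l$, with $Z_0=\emptyset$.

Removing all bags of level below $l$ leaves a collection of subtrees. The variables of one such subtree that lie outside $Z_{l-1}$ form a *block*. By the running intersection property, the blocks are disjoint and are independent given $U_{Z_{l-1}}$. We can therefore sample the prior as follows.

1. Draw $l$ uniformly from $\{1,\dots,h\}$, and draw $U_{Z_{l-1}}$.
2. Draw two conditionally independent completions $U^+$ and $U^-$. Put $S=(l,U^+,U^-)$.
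3. Draw a fair sign $\sigma_j$ for each block $j=1,\dots,k$, and copy block $j$ of $U$ from $U^{\sigma_j}$.

For independent causes we instead take $h=1$ and let each variable be a block. In both cases, the only unknown given $S$ is a uniform vertex $\sigma\in\{-1,1\}^k$. Define
$$G(\mathcal A)=I(\sigma;X_{\mathcal A}\mid S).$$

**Proposition 3.** *Let $\kappa=4h(2+\log M)$ with $M=(2nq/\varepsilon)^2$. For arbitrary sensors and every $\mathcal A$,*
$$G(\mathcal A)\le F(\mathcal A)\le\kappa\,G(\mathcal A)+\varepsilon/2 .$$
*If the causes are independent and each value of each cause has probability at least $p$, we may instead take $\kappa=4(2+\log(1/p))$.* □

From now on, $\kappa$ denotes either of these values, when it applies.

### 3.2 Filling in the hypercubes

Computing $G$ still requires discrete inference, so we relax the signs. For $y\in[-1,1]^k$, let $u_S(y)\in\mathcal P$ equal $\frac{1+y_j}2U^++\frac{1-y_j}2U^-$ on block $j$, and agree with $U^+$ outside the blocks. The map $u_S$ is affine, and $u_S(\sigma)=U$. For log-concave, $b$-bounded sensors, define
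$$Q_{\mathcal A}(x\mid S)=2^{-k}\int_{[-1,1]^k}\ell_{\mathcal A}(x\mid u_S(y))\,dy,\qquad
R(\mathcal A)=\mathbb E\log\frac{\ell_{\mathcal A}(X_{\mathcal A}\mid U)}{Q_{\mathcal A}(X_{\mathcal A}\mid S)} .\tag{3.1}$$
We call $R$ the *relaxed gain*. The expectation is taken under the true discrete model, and only the predictor $Q$ uses the solid cube. Thus $R$ is a variational marginal bound on $G$, in the sense of [7]. The issue is how loose it can be.

To measure the strength of a single sensor, let $Y_1,\dots,Y_k$ be noisy copies of the signs. Given $\sigma$, they have densities $(1+\sigma_jy)/2$ on $(-1,1)$ and are independent of each other and of everything else. Then $Y$ is uniform on the cube and $\mathbb E[\sigma\mid Y]=Y$. Let $\beta>0$ be an upper bound on all the numbers
$$\beta_i=\mathbb E\log\frac{\ell_i(X_i\mid U)}{\ell_i(X_i\mid u_S(Y))}.$$
The choice $\beta=b$ is always valid.

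**Theorem 4.** *For log-concave, $b$-bounded sensors, every $\mathcal A$ and every $\eta\in(0,1]$,*
$$G(\mathcal A)\le R(\mathcal A)\le\Big(1+3\log\frac1\eta\Big)G(\mathcal A)+\eta\beta|\mathcal A| .\qquad\square$$

Neither the dimension nor the number of parents appears. The proof maps the cube into itself by a perturbed posterior mean. Log-concavity makes the likelihood large on the image, and the chain rule for information limits the loss of volume. The posterior mean is used only in the analysis.

The inequality is related in spirit to Talagrand's convex distance inequality [23], by which a large set of vertices has a convex hull close to most vertices. Here we need volume rather than distance. The change of variables by the mean of an exponential tilt, whose Jacobian is a covariance matrix, is familiar from Klartag's work [12].

**Example 5.** The logarithm in Theorem 4 is necessary. Let $U$ be one fair sign, observed by $L$ sensors with $P(X_i=1\mid u)=(2+u)/4$. Then $G\le\log2$ and $\beta=\mathcal O(1)$. On the event $U^+\ne U^-$, an outcome with $t$ ones has $Q\le 2/\big((L+1)\binom Lt\big)$, by the beta integral. A binomial variable has entropy at most $\frac12\log L+\mathcal O(1)$, so $R\ge\frac14\log L-\mathcal O(1)$. □

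### 3.3 Marginal increases

Approximate values of a submodular function are in general not enough to maximize it [10]. Our relaxation has an additional property: it overestimates every marginal increase.

**Proposition 6.** *$G$ is submodular and non-decreasing, and $G(\emptyset)=R(\emptyset)=0$. Under the assumptions of Theorem 4, for all $i\notin\mathcal A$,*
$$R(\mathcal A\cup i)-R(\mathcal A)\ \ge\ G(\mathcal A\cup i)-G(\mathcal A).\qquad\square$$

The proofs are collected in the Appendix.

## 4 Approximation algorithms

### 4.1 Log-concave sensors

Algorithm 1 is the greedy rule applied to estimates $\hat R$ of the relaxed gain. Sec. 5 shows how to compute them.

> **Input:** budget $L$, estimator $\hat R$
> **Output:** sensor set $\hat{\mathcal A}$
> $\mathcal A:=\emptyset$
> **repeat** $L$ times: add to $\mathcal A$ a sensor $i\notin\mathcal A$ maximizing $\hat R(\mathcal A\cup i)$
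> **return** $\mathcal A$

**Algorithm 1:** Greedy selection with the relaxed gain.

**Theorem 7.** *Let the sensors be log-concave and $b$-bounded, and let $OPT>0$. If every estimate has absolute error at most $\varepsilon/(4L)$, then*
$$R(\hat{\mathcal A})\ge(1-1/e)\frac{OPT}\kappa-\varepsilon\tag{4.1}$$
*and*
$$F(\hat{\mathcal A})\ \ge\ \frac{OPT}{2\kappa\left(1+3\log_+\frac{8\kappa\beta L}{OPT}\right)}-\varepsilon .\tag{4.2}$$
□

The ratio $\beta L/OPT$ compares the combined strength of $L$ sensors with the information they can jointly deliver. The relaxation costs only a logarithm of this redundancy.

### 4.2 Arbitrary sensors with few parents

If the sensors are not log-concave, we use a different objective. For independent causes, let
$$\Lambda(\mathcal A)=\sum_jI(U_j;X_{\mathcal A}\mid U_{-j}),$$
where $U_{-j}$ denotes all causes except $U_j$. This is the reduction in the erasure entropy of Verdú and Weissman [24]. It involves only single-variable conditionals, which are easy to compute.

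**Proposition 8.** *If the causes are independent and every sensor has at most $d$ parents, then $\Lambda$ is submodular and non-decreasing, and $F\le\Lambda\le dF$.* □

The first inequality is of Han's type [9]. The second extends the random ordering argument of Paturi, Pudlák and Zane [20] to noisy observations.

**Theorem 9.** *Suppose every sensor has at most $d$ parents and a likelihood that can be evaluated in polynomial time. In time polynomial in $n,m,q,K,1/\varepsilon$ and $\log(1/\delta)$, we can select $L$ sensors such that, with probability at least $1-\delta$,*
$$F(\hat{\mathcal A})\ge\frac{1-1/e}{d\kappa}\,OPT-\varepsilon .$$
*For independent causes, $\kappa$ can be replaced by 1.* □

### 4.3 Online guarantees

The relaxed gain also certifies selections made by other methods, such as belief propagation.

**Remark 10.** *Under the assumptions of Theorem 7, every set $\mathcal B$ and every $\eta\in(0,1]$ satisfy*
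$$F(\mathcal B)\ge\frac{R(\mathcal B)-\eta\beta|\mathcal B|}{1+3\log(1/\eta)},\qquad OPT\le\frac{\kappa\,(R(\hat{\mathcal A})+\varepsilon)}{1-1/e}.$$
*Both right-hand sides can be estimated at runtime.* □

These bounds restate Theorem 4, Proposition 3 and (4.1).

### 4.4 Hardness of approximation

One might hope that a linear score alone suffices for a polylogarithmic ratio. We show that it does not. Entropy estimation is closely tied to cryptography [6], and we use the following standard assumption [21].

*Learning with Errors (LWE), with inverse-polynomial noise rate.* For every constant $c$ there are a modulus $\nu=\mathrm{poly}(\lambda)$ and an efficiently samplable distribution on the integers in $[-\nu\lambda^{-c},\nu\lambda^{-c}]$ with the following property. Let $n=\mathrm{poly}(\lambda)$, let $C\in\mathbb Z_\nu^{\lambda\times n}$ and $v\in\mathbb Z_\nu^\lambda$ be uniform, and let $\mathbf e$ have $n$ independent entries from that distribution. Then no randomized polynomial time algorithm distinguishes $(C,C^{\top}v+\mathbf e)$ from a uniform pair with non-negligible advantage.

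**Theorem 11.** *Assume LWE and fix $\gamma\in(0,1)$. No randomized polynomial time algorithm achieves $F(\hat{\mathcal A})\ge OPT/n^{1-\gamma}-1$ with probability at least $1/2$ on all instances of the following form: $U$ is uniform on $\{0,1\}^n$, the budget is $L=n$, and the sensors are $\pm1$-valued with*
$$\mathbb E[X_i\mid U]=\cos(2\pi\langle a_i,U\rangle/\nu),\qquad a_i\in\mathbb Z_\nu^n.\qquad\square$$

These sensors have at most $d=n$ parents. Hence the exponent of $d$ in Theorem 9 is optimal when likelihoods are given by formulas, and log-concavity cannot simply be dropped from our main result. The reduction uses the lossy matrices of [1, 8].

## 5 Approximating the relaxed gain

The integrand in (3.1) is log-concave, so we can use the following result [2, 16]. Given an evaluation oracle for a log-concave function $f:[-1,1]^k\to[e^{-\Gamma},1]$, one can compute $\log\int f$ within $\xi$, with probability at least $1-\delta$, in time polynomial in $k,\Gamma,1/\xi$ and $\log(1/\delta)$.

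> **Input:** set $\mathcal A$ with $|\mathcal A|\le L$, accuracy $\xi$, failure probability $\delta$
> **Output:** estimate $\hat R(\mathcal A)$
> $t:=\lceil8(Lb/\xi)^2\log(4/\delta)\rceil$
> **repeat** $t$ times:
>   sample $(S,U)$ as in Sec. 3.1, and sample $X_{\mathcal A}$ given $U$
>   estimate $\log Q_{\mathcal A}(X_{\mathcal A}\mid S)$ within $\xi/2$, with failure probability $\delta/(2t)$
>   record $\log\ell_{\mathcal A}(X_{\mathcal A}\mid U)$ minus this estimate
> **return** the average of the records

**Algorithm 2:** Sampling algorithm for the relaxed gain.

**Lemma 12.** *For log-concave, $b$-bounded sensors, Algorithm 2 has absolute error at most $\xi$ with probability at least $1-\delta$. It runs in time polynomial in $n,m,q,K,b,1/\xi$ and $\log(1/\delta)$.* □

Combining the two algorithms gives our main result.

**Theorem 13.** *Let the prior have a junction tree with tables of size at most $q$. Let the sensors be conditionally independent, log-concave and $b$-bounded, with arbitrary parent sets. Put $N=nmqKb/\varepsilon$. In time polynomial in $N$ and $\log(1/\delta)$, we can select $L$ sensors such that, with probability at least $1-\delta$, inequality (4.2) holds whenever $OPT>0$. In particular,*
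$$F(\hat{\mathcal A})\ge OPT/\alpha-\varepsilon,$$
*where*

- *$\alpha=\mathcal O(\log^3N)$ in general;*
- *$\alpha=\mathcal O(\log^2N)$ for independent causes;*
- *$\alpha=\mathcal O(\log N)$ for independent causes whose probabilities are bounded below by a constant.* □

For noisy-OR sensors, boundedness can be enforced by a small perturbation.

**Corollary 14.** *Let all sensors be noisy-OR, with arbitrary parameters in $[0,\infty]$, so that deterministic gates and zero leaks are allowed. Put $N=nmq/\varepsilon$. Then the guarantee $F(\hat{\mathcal A})\ge OPT/\alpha-\varepsilon$ of Theorem 13 holds, with the same confidence, the same three bounds on $\alpha$, and polynomial running time.* □

The strength $\beta$ is often much smaller than $b$, regardless of the number of parents.

**Proposition 15.** *A logistic sensor with score $s$ has $\beta_i\le\sqrt{\operatorname{Var}s(U)}$. For independent causes, a noisy-OR sensor with $0<\theta_0<\infty$ and $\theta_j\le\theta_{\max}$ for $j\ge1$ has $\beta_i\le1+\theta_{\max}$.* □

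Hence (4.2) is a *constant* factor guarantee when the causes are independent, $p=\Omega(1)$, these bounds on $\beta$ are $\mathcal O(1)$, and $OPT=\Omega(L)$.

## 6 Conclusions

Informative observations can be selected efficiently in networks where inference is intractable. For junction tree priors and bounded log-concave sensors, and for all noisy-OR sensors over such priors, the loss is a polylogarithmic factor and an arbitrarily small additive term. Under LWE, nothing comparable holds for general sensors.

We have not obtained a constant factor for all log-concave networks, and we have no hardness result that excludes one. Example 5 shows only that our relaxation can be off by a logarithm. The running time, while polynomial, includes repeated log-concave integration, and we have not evaluated the method empirically.

## Appendix

*Proof of Proposition 3.* The sensors depend on $(S,\sigma)$ only through $U$, so $G(\mathcal A)\le I(S,\sigma;X_{\mathcal A})=F(\mathcal A)$.

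For the other direction, consider first a single block. Let $W^+,W^-$ be independent with a common law, let $\sigma$ be a fair sign, and let $X$ be the output of any channel applied to $W=W^\sigma$. Let $z$ be a function of $W$ with at most $q$ values. We claim that
$$I(z;X)\le4(2+\log M)\,I(\sigma;X\mid W^+,W^-)+\frac{q\log M}M .\tag{A.1}$$

For $g\ge0$ write $\operatorname{Ent}g=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. If $\mathbb Eg=1$, Jensen's inequality gives $\operatorname{Ent}g\ge-2\log\mathbb E\sqrt g\ge\operatorname{Var}\sqrt g$. By homogeneity, $\operatorname{Ent}g\ge\operatorname{Var}\sqrt g$ for all $g\ge0$.

Put $g_x(w)=P(x\mid w)/P(x)$ and $\bar g_x=\mathbb E[g_x(W)\mid z]$. Both have mean one. Applying the last inequality to the average over $\sigma$,
$$\begin{aligned}
I(\sigma;X\mid W^+,W^-)&=\sum_xP(x)\,\mathbb E\operatorname{Ent}_\sigma g_x(W^\sigma)\\
&\ge\frac14\sum_xP(x)\,\mathbb E\Big(\sqrt{g_x(W^+)}-\sqrt{g_x(W^-)}\Big)^2\\
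&=\frac12\sum_xP(x)\Big(1-(\mathbb E\sqrt{g_x})^2\Big)\\
&\ge\frac12\sum_xP(x)\big(1-\mathbb E\sqrt{\bar g_x}\big)=\frac14\sum_xP(x)\,\mathbb E\big(\sqrt{\bar g_x}-1\big)^2 .
\end{aligned}$$
The last inequality uses $\mathbb E\sqrt{g_x}\le\mathbb E\sqrt{\bar g_x}\le1$.

On the other hand, $I(z;X)=\sum_xP(x)\,\mathbb E\phi(\bar g_x)$, where $\phi(t)=t\log t-t+1$. We use the elementary bound
$$\phi(t)\le(2+\log_+t)(\sqrt t-1)^2$$
(*cf.* [4]). To check it, put $t=s^2$. The right side minus the left side vanishes at $s=1$, together with its derivative. For $s<1$ its derivative is $4(s-1-s\log s)\le0$, and for $s>1$ its second derivative is $6-4/s-2/s^2\ge0$.

If a value of $z$ has probability at least $1/M$, then $\bar g_x\le M$ there. Such values together contribute at most the first term of (A.1). A value of probability $\mu<1/M$ contributes
$$\mu\,\mathrm{KL}(P_{X\mid z}\Vert P_X)\le\mu\log(1/\mu)\le(\log M)/M,$$
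because $M\ge e$. This proves (A.1). If there are no such rare values, its last term is absent and any $M\ge1$ is allowed.

Now fix a level $l$, condition on $U_{Z_{l-1}}$, and write $X=X_{\mathcal A}$. Let $S_j$ be the pair of candidates for block $j$. Let $z_j$ be the value of $U$ on those variables of block $j$ that lie in the central bag of its subtree. The variable $E_j=(S_{-j},\sigma_{<j})$ is independent of $(S_j,\sigma_j)$ and determines $z_{<j}$. Hence
$$I(z_j;X\mid z_{<j})=I(z_j;X,z_{<j})\le I(z_j;X,E_j)=I(z_j;X\mid E_j).$$
Given $E_j$, the output $X$ depends on $(S_j,\sigma_j)$ only through block $j$ of $U$. So (A.1) bounds the right side by
$$4(2+\log M)\,I(\sigma_j;X\mid S,\sigma_{<j})+q(\log M)/M.$$

Sum over $j$ and $l$. By the chain rule, the left sides add up to $\sum_lI(U_{Z_l};X\mid U_{Z_{l-1}})=F(\mathcal A)$. The information terms on the right add up to $hG(\mathcal A)$. There is one error term per bag, and their total is at most $nq(\log M)/M\le nq/\sqrt M=\varepsilon/2$.

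For independent causes the same argument applies with $z_j=U_j$. The choice $M=1/p$ leaves no rare values. □

*Proof of Theorem 4.* The difference $R-G$ is the expected divergence of the true law of $X_{\mathcal A}$ given $S$ from $Q_{\mathcal A}(\cdot\mid S)$, so it is nonnegative.

For the upper bound, we condition on $S$ throughout and average at the end. Write $X=X_{\mathcal A}$, $f_x(y)=\ell_{\mathcal A}(x\mid u_S(y))$, $Q(x)=Q_{\mathcal A}(x\mid S)$, and
$$B=\mathbb E\big[\log f_X(\sigma)-\log f_X(Y)\big].$$
The average of $B$ over $S$ is $\sum_{i\in\mathcal A}\beta_i\le\beta|\mathcal A|$.

*Step 1: a change of variables.* For an outcome $x$ and $y\in(-1,1)^k$, let
$$T_x(y)=(1-\eta)\,\mathbb E[\sigma\mid Y=y,X=x]+\eta y\ \in(-1,1)^k .$$
Let $\Sigma=\operatorname{Cov}(\sigma\mid Y=y,X=x)$ and $D=\operatorname{diag}(1-y_j^2)$.

In the coordinates $\vartheta_j=\operatorname{artanh}y_j$, the conditional law of $\sigma$ is proportional to $f_x(\sigma)e^{\langle\vartheta,\sigma\rangle}$. Therefore $T_x$ is the gradient, with respect to $\vartheta$, of
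$$(1-\eta)\log\sum_\sigma f_x(\sigma)e^{\langle\vartheta,\sigma\rangle}+\eta\sum_j\log\cosh\vartheta_j .$$
This function has the positive definite Hessian $(1-\eta)\Sigma+\eta D$. It follows that $T_x$ is smooth and injective, and that its Jacobian determinant with respect to $y$ is
$$J_x(y)=\frac{\det((1-\eta)\Sigma+\eta D)}{\det D}.$$
Since $\eta^k\le J_x\le1/\det D$, the variable $\log J_X(Y)$ is integrable.

Let $\pi_x>0$ be the density of $Y$ given $X=x$, relative to the uniform law. Restricting the integral in (3.1) to the image of $T_x$ gives
$$Q(x)\ge2^{-k}\int f_x(T_x(y))J_x(y)\,dy=\mathbb E\left[\frac{f_x(T_x(Y))\,J_x(Y)}{\pi_x(Y)}\,\Big|\,X=x\right].$$
By concavity of $\log f_x$,
$$\log f_x(T_x(y))\ge(1-\eta)\,\mathbb E[\log f_x(\sigma)\mid Y=y,X=x]+\eta\log f_x(y).$$
Take logarithms in the bound on $Q(x)$, apply Jensen's inequality, and average over $x$. Since $\mathbb E\log\pi_X(Y)=I(Y;X)$, we obtain
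$$\mathbb E\log\frac{f_X(\sigma)}{Q(X)}\le\eta B+I(Y;X)-\mathbb E\log J_X(Y).\tag{A.2}$$

*Step 2: reduction to one coordinate.* The Cholesky factorization of a positive definite matrix $V$ gives
$$\det V=\prod_j\min\{v^\top Vv:\ v_j=1,\ v_r=0\text{ for }r>j\}.$$
For such a vector $v$ we have $v^\top Dv\ge1-Y_j^2$. By the law of total variance, we also have
$$v^\top\Sigma v\ge\mathbb E\big[\operatorname{Var}(\sigma_j\mid\sigma_{<j},Y,X)\,\big|\,Y,X\big].$$
Concavity of the logarithm now yields
$$\mathbb E\log J_X(Y)\ge\sum_j\mathbb E\log\left((1-\eta)\frac{\operatorname{Var}(\sigma_j\mid\sigma_{<j},Y,X)}{1-Y_j^2}+\eta\right).\tag{A.3}$$

*Step 3: one coordinate.* Condition on $(\sigma_{<j},Y_{-j},X)$, and let $c$ be the conditional mean of $\sigma_j$. Then $Y_j$ has density $(1+cy)/2$. By Bayes' rule,
$$\frac{P(\sigma_j\mid\sigma_{<j},Y,X)}{P(\sigma_j\mid\sigma_{<j},Y)}=\frac{1+c\sigma_j}{1+cY_j},\qquad
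\frac{\operatorname{Var}(\sigma_j\mid\sigma_{<j},Y,X)}{1-Y_j^2}=\frac{1-c^2}{(1+cY_j)^2}.$$
The conditional expectations of $\log(1+c\sigma_j)$ and $\log(1+cY_j)$ are, respectively,
$$\sum_{r\ge1}\frac{c^{2r}}{2r(2r-1)}\qquad\text{and}\qquad \chi(c)=\sum_{r\ge1}\frac{c^{2r}}{2r(4r^2-1)}.$$
Their difference is $\psi(c)=\sum_{r\ge1}c^{2r}/(4r^2-1)$. Thus
$$\mathbb E\psi(c)=I(\sigma_j;X\mid\sigma_{<j},Y),\qquad c^2\le3\psi(c),\qquad0\le2\chi(c)\le\psi(c).$$

Let $w=1-(1-\eta)c^2$ and $a=(1-\eta)(1-c^2)/w\in[0,1]$. The logarithm in the $j$th term of (A.3) equals
$$\log w+\log\Big(\frac a{(1+cY_j)^2}+1-a\Big)\ \ge\ \log w-2a\log(1+cY_j).$$
Since $w=(1-c^2)\cdot1+c^2\eta$, we have $\log w\ge c^2\log\eta$. Averaging over $Y_j$, the term is therefore at least
$$-c^2\log(1/\eta)-2\chi(c)\ \ge\ -\big(1+3\log(1/\eta)\big)\psi(c).$$
Summing over $j$ with the chain rule gives
$$-\mathbb E\log J_X(Y)\le\big(1+3\log(1/\eta)\big)\,I(\sigma;X\mid Y).$$

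Finally, $X$ and $Y$ are independent given $\sigma$, so $I(Y;X)+I(\sigma;X\mid Y)=I(\sigma;X)$. Substitute into (A.2) and average over $S$. □

*Proof of Proposition 6.* As in [13], conditional independence gives
$$G(\mathcal A\cup i)-G(\mathcal A)=H(X_i\mid X_{\mathcal A},S)-H(X_i\mid U),$$
which is nonnegative and non-increasing in $\mathcal A$.

By condition 3 of Definition 1, the ratio $Q_{\mathcal A\cup i}/Q_{\mathcal A}$ is a probability distribution $Q(x_i\mid x_{\mathcal A},S)$. Moreover,
$$R(\mathcal A\cup i)-R(\mathcal A)=-\mathbb E\log Q(X_i\mid X_{\mathcal A},S)-H(X_i\mid U).$$
The claim follows because cross-entropy is at least entropy. □

*Proof of Theorem 7.* Let $\xi=\varepsilon/(4L)$. Let $\mathcal B$ maximize $G$ over sets of size at most $L$, and let $\mathcal A_t$ be the selection after $t$ steps. By Proposition 6 and $G\le R$,
$$G(\mathcal B)\le G(\mathcal A_t)+\sum_{i\in\mathcal B\setminus\mathcal A_t}\big(G(\mathcal A_t\cup i)-G(\mathcal A_t)\big)\le R(\mathcal A_t)+L\big(R(\mathcal A_{t+1})-R(\mathcal A_t)+2\xi\big).$$
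So the gaps $\Delta_t=G(\mathcal B)-R(\mathcal A_t)$ satisfy $\Delta_{t+1}\le(1-1/L)\Delta_t+2\xi$. This gives $R(\hat{\mathcal A})\ge(1-1/e)G(\mathcal B)-\varepsilon/2$. Proposition 3 gives $G(\mathcal B)\ge(OPT-\varepsilon/2)/\kappa$, and (4.1) follows.

Apply Theorem 4 with $\eta=\min\{1,OPT/(8\kappa\beta L)\}$. Since $F\ge G$,
$$\big(1+3\log(1/\eta)\big)F(\hat{\mathcal A})\ge\Big(1-\frac1e-\frac18\Big)\frac{OPT}\kappa-\varepsilon\ge\frac{OPT}{2\kappa}-\varepsilon .$$
This implies (4.2). □

*Proof of Proposition 8.* Let $\Lambda_j(\mathcal A)=I(U_j;X_{\mathcal A}\mid U_{-j})$. Once $U_{-j}$ is fixed, the sensors are independent given $U_j$. So $\Lambda_j$ is submodular and non-decreasing, as in the proof of Proposition 6. It depends only on the set $\mathcal C_j$ of children of $U_j$ in $\mathcal A$.

Independence of the causes gives $I(U_j;X_{\mathcal A}\mid U_{<j})\le\Lambda_j(\mathcal A)$. Summing over $j$ proves $F\le\Lambda$.

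For the other inequality, order the causes uniformly at random. Let $\mathcal A_j\subseteq\mathcal C_j$ be the sensors whose last parent is $U_j$. They do not depend on later causes, so in this order
$$F(\mathcal A)=\sum_jI(U_j;X_{\mathcal A}\mid U_{<j})\ge\sum_jI(U_j;X_{\mathcal A_j}\mid U_{<j})=\sum_j\Lambda_j(\mathcal A_j).$$
List $\mathcal C_j$ in a fixed order, and let $\omega_i\ge0$ be the marginal increase of $\Lambda_j$ at sensor $i$ along this list. These numbers add up to $\Lambda_j(\mathcal A)$. Submodularity gives $\Lambda_j(\mathcal A_j)\ge\sum_{i\in\mathcal A_j}\omega_i$. Each $i\in\mathcal C_j$ lies in $\mathcal A_j$ with probability at least $1/d$. Taking expectations proves $F\ge\Lambda/d$. □

*Proof of Theorem 9.* Suppose first that the causes are independent. Then $\Lambda(\mathcal A)$ equals $\sum_jH(U_j)$ minus the expected sum of the entropies of the distributions $P(U_j\mid u_{-j},x_{\mathcal A})$. For a sample $(u,x_{\mathcal A})$, this sum lies in $[0,n\log q]$ and requires at most $nqL$ likelihood evaluations.

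By Hoeffding's inequality and a union bound, polynomially many samples give all $Lm$ estimates needed by the greedy rule within $\varepsilon/(4L)$, with probability at least $1-\delta$. The recursion in the proof of Theorem 7, with $\Lambda$ in place of both $G$ and $R$, yields
$$\Lambda(\hat{\mathcal A})\ge(1-1/e)\max_{|\mathcal B|\le L}\Lambda(\mathcal B)-\varepsilon/2.$$
Proposition 8 completes this case.

For a junction tree prior, condition on $S$. The signs are independent, and each sensor depends on at most $d$ of them. Define $\Lambda$ using the signs as causes, and average over $S$. This function is submodular, non-decreasing, can be estimated in the same way, and satisfies $G\le\Lambda\le dG$. The result follows from Proposition 3. □

*Proof of Theorem 11.* Let $n=\lambda^{r}$ for an integer $r>2/\gamma$, and invoke LWE with $c=4r$. Use $m=n^2$ sensors. Choose a uniform matrix $C$ and a uniform set $\mathcal B$ of $n$ sensors. For $i\in\mathcal B$, let $a_i$ be uniform. For $i\notin\mathcal B$, let $a_i=C^\top v_i+\mathbf e_i$, with independent $v_i$ and $\mathbf e_i$. The algorithm receives only the vectors $a_i$.

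*The optimum is large.* Write $c_i(u)=\cos(2\pi\langle a_i,u\rangle/\nu)$. The collision probability of $X_{\mathcal B}$ is
$$\mathbb E_{U,U'}\prod_{i\in\mathcal B}\frac{1+c_i(U)c_i(U')}2,$$
where $U'$ is an independent copy of $U$. If $u\ne u'$, both $u-u'$ and $u+u'$ have a coordinate equal to $\pm1$, so $c_i(u)c_i(u')$ has mean zero over $a_i$. The expected collision probability is therefore at most $2\cdot2^{-n}$. By Jensen's inequality, $\mathbb EH(X_{\mathcal B})\ge(n-1)\log2$.

For $i\in\mathcal B$ we also have
$$\mathbb EH(X_i\mid U)\le\log2-\tfrac12\mathbb Ec_i(U)^2\le\log2-\tfrac14.$$
Hence $\mathbb E\,OPT\ge n/4-1$.

*The other sensors carry little information.* Let $i\notin\mathcal B$ and condition on $CU\bmod\nu$. Since $|\langle\mathbf e_i,U\rangle|\le\nu n^{-3}$, the probability $P(X_i=1\mid U)$ lies in an interval of length at most $2\pi n^{-3}$. Such a channel can be simulated by consulting its input with probability at most $2\pi n^{-3}$ and otherwise ignoring it. Thus $I(U;X_i\mid CU)\le2\pi n^{-3}$. By conditional independence, every set $\mathcal A$ satisfies
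$$F(\mathcal A)\le H(CU)+\sum_{i\in\mathcal A}I(U;X_i\mid CU)\le\lambda\log\nu+2\pi/n+|\mathcal A\cap\mathcal B| .$$

*The algorithm misses $\mathcal B$.* Suppose the vectors in $\mathcal B$ were generated like the others. Then $\mathcal B$ would be independent of the input, and $\mathbb E|\hat{\mathcal A}\cap\mathcal B|\le n^2/m=1$. Replacing these $n$ vectors one at a time by uniform vectors changes the expectation negligibly, by LWE. Therefore $\mathbb EF(\hat{\mathcal A})=\mathcal O(\lambda\log\lambda)$.

The supposed guarantee would give $\mathbb EF(\hat{\mathcal A})\ge\frac12(\mathbb E\,OPT/n^{1-\gamma}-1)=\Omega(n^\gamma)$. This is a contradiction, since $n^\gamma>\lambda^2$. □

*Proof of Lemma 12.* Both $\ell_{\mathcal A}$ and $Q_{\mathcal A}$ lie in $[e^{-Lb},1]$. The exact records therefore lie in $[-Lb,Lb]$, and they have mean $R(\mathcal A)$. By Hoeffding's inequality, their average deviates by more than $\xi/2$ with probability at most $2\exp(-t\xi^2/(8L^2b^2))\le\delta/2$. Except with probability $\delta/2$, the integration errors add at most $\xi/2$.

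The integration result applies with $\Gamma=Lb$ and $k\le n$. Sampling $(S,U)$ requires only the junction tree of the prior. □

*Proof of Theorem 13.* Run Algorithm 1, calling Algorithm 2 with accuracy $\varepsilon/(4L)$ and failure probability $\delta/(Lm)$. Theorem 7 gives (4.2).

If $OPT\le\varepsilon$, the remaining claims are trivial. Otherwise, taking $\beta=b$ shows that
$$\alpha=2\kappa\big(1+3\log(8\kappa bL/\varepsilon)\big)$$
is valid. In the three cases, $\kappa$ is $\mathcal O(\log^2N)$, $\mathcal O(\log N)$ and $\mathcal O(1)$, respectively. □

*Proof of Corollary 14.* Let $\tau=(\varepsilon/(8L))^2$ and $\Theta=\log(1/\tau)$. Lower every parameter exceeding $\Theta$ to $\Theta$, and raise every leak $\theta_0<\tau$ to $\tau$. The new sensors $X'_i$ are $b$-bounded with $b=(n+1)\Theta$.

Each conditional probability changes by at most $\tau$. Indeed, if an active parameter was lowered, both probabilities of outcome 0 are at most $\tau$. Otherwise the score changes by at most $\tau$.

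Couple the two models with the same $U$ so that $P(X_i\ne X'_i)\le\tau$. For $|\mathcal A|\le L$, the two information gains differ by at most
$$\max\{H(X_{\mathcal A}\mid X'_{\mathcal A}),\,H(X'_{\mathcal A}\mid X_{\mathcal A})\}\le2L\sqrt\tau=\varepsilon/4,$$
because the binary entropy of $\tau$ is at most $2\sqrt\tau$. Apply Theorem 13 to the new model with accuracy $\varepsilon/2$. □

*Proof of Proposition 15.* Write $s=s(U)$ and $\tilde s=s(u_S(Y))=\mathbb E[s\mid S,Y]$. The logistic log-likelihood is 1-Lipschitz in the score, so $\beta_i\le\mathbb E|s-\tilde s|\le\sqrt{\operatorname{Var}s}$.

For noisy-OR, let $U'_j=U_j^{-\sigma_j}$ and $t_j=(1+\sigma_jY_j)/2$. Then $U$, $U'$ and the $t_j$ are independent, each $t_j$ has density $2t$ on $(0,1)$, and
$$\tilde s=\theta_0+\sum_j\theta_j\big(t_jU_j+(1-t_j)U'_j\big).$$

Let $p_j=P(U_j=1)$ and $\mu=\sum_jp_j(1-e^{-\theta_j})$. Since $\theta\le(1+\theta)(1-e^{-\theta})$, outcome 0 contributes
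$$\mathbb E[e^{-s}(\tilde s-s)]\le\mathbb E[e^{-s}]\sum_j\theta_jp_j\le e^{-\mu}(1+\theta_{\max})\mu\le(1+\theta_{\max})/e .$$

For outcome 1, put $s'=\theta_0+\sum_j\theta_jt_jU_j\le\min(s,\tilde s)$. Concavity of $1-e^{-s}$ gives $(1-e^{-s})/(1-e^{-\tilde s})\le s/s'$. Given $U$, the ratio $s'/s$ is a weighted average of 1 and the $t_j$. By Jensen's inequality, this outcome contributes at most $\mathbb E[-\log t_1]=1/2$. The two contributions add up to at most $1+\theta_{\max}$. □
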